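\documentclass[11pt]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb,natbib,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\ans}{ans}
\DeclareMathOperator{\nxt}{next}

\title{Depth Matters: The Horizon Barrier for\\ Dynamic Programming and Policy Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Value iteration and dynamic policy gradient solve a $\gamma$-discounted Markov decision process (MDP) to accuracy $\epsilon$ in about $(1-\gamma)^{-1}\log(1/\epsilon)$ sequential stages. We ask whether the structure of the MDP can be used to shorten this chain. For dynamic programming we prove unconditionally that it cannot. On MDPs of polynomial size, every recursion built from monotone operations needs this many stages, up to a constant factor, even after unlimited preprocessing of the transition kernel. This covers precomputed options, multi-step and soft backups, and divide-and-conquer over subgoals. For deterministic MDPs, logarithmically many stages suffice. For arbitrary parallel algorithms, which include natural, accelerated and second-order policy gradient methods, we prove a dichotomy. Either the horizon exponent $1$ is optimal, already at constant normalized accuracy, or every positive exponent is attainable. The second case occurs exactly when all Boolean circuits admit a polynomial reduction in depth at quasi-polynomial cost in size, which would break the standard assumptions behind time-lock cryptography.
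\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivation}
The effective horizon $H=(1-\gamma)^{-1}$ governs the speed of most methods for discounted Markov decision processes (MDPs). Vanilla softmax policy gradient (PG) can need a number of steps that is doubly exponential in $H$ \citep{Li23}. \citet{Klein24} removed this defect by combining PG with dynamic programming. Their dynamic policy gradient (DynPG), like the method of \citet{Bagnell03}, lengthens the horizon by one step per epoch and solves a contextual bandit in each. Its complexity is polynomial in $H$, and they ask how far the Markov property can be pushed to speed up PG.

Part of their bound is the cost of the bandits, which depends on the optimizer. The other part is a chain of about $H\log(1/\epsilon)$ epochs, each of which waits for the previous one. The same factor appears in the analyses of value iteration, policy iteration and natural policy gradient (NPG). There are good reasons to hope that it can be reduced. A fixed policy can be evaluated over any horizon by one linear solve. In a deterministic MDP the horizon can be doubled at every stage. In convex optimization, momentum replaces a condition number by its square root. This leads to the question studied here.

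\begin{quote}
\textbf{Can any use of the structure of an MDP reduce the number of sequential stages below the effective horizon? In particular, can policy gradient be accelerated from $H$ to $\sqrt H$ iterations?}
\end{quote}

For dynamic programming the answer is no. For policy gradient the answer is no unless every computation can be parallelized. Table~\ref{tab:main} lists the results.

\begin{table}[t]
\caption{Sequential stages needed to solve an MDP, with $K\approx H\log(1/\epsilon)$. A sweep is a monotone update of polynomial fan-in. The last two rows refer to constant normalized error.}\label{tab:main}
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\toprule
METHOD & STAGES & REFERENCES\\
\midrule
DynPG (upper bound) & $O(H\log(H/\epsilon))$ epochs & \citep{Klein24}\\
doubling, deterministic MDPs & $O(\log(H\log(H/\epsilon)))$ sweeps & classical, Section~\ref{sec:example}\\
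any monotone recursion (lower bound) & $\Omega(K)$ sweeps & \textbf{Thm.~\ref{thm:mono}, Cor.~\ref{cor:sweeps}}\\
NPG (upper bound) & $O(H)$ iterations & \citep[Thm.~5.3]{Agarwal21}\\
any parallel method (lower bound) & not $H^{1-c}$, under Ass.~\ref{ass:seq} & \textbf{Thm.~\ref{thm:dich}, Cor.~\ref{cor:pg}}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}
The known lower bounds on the horizon dependence concern particular update rules. \citet{Goyal23} and \citet{Lee23} treat methods whose iterates stay in the span of past Bellman residuals. Their hard instances are chains that one linear solve disposes of. \citet{Johnson23} treat policy mirror descent. \citet{ChenWang17} bound the number of input entries that must be read. On the algorithmic side, variance reduction \citep{Jin24} lowers the total work, and interior point methods \citep{Brand21} exchange the horizon for a polynomial dependence on the number of states. Options \citep{Sutton99} and divide-and-conquer over subgoals \citep{Jurgenson20,Park25} aim directly at shortening the recursion. The divide-and-conquer recursions are exact for deterministic dynamics, and their extension to stochastic dynamics has been left open.

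Solving an MDP exactly is P-complete, whereas the deterministic case is in NC \citep{Papa87}. The classical reduction encodes an AND gate by an average, which can halve the gap between true and false. It therefore applies only to errors exponentially small in the depth of the circuit. This accounts for the factor $\log(1/\epsilon)$ but not for the factor $H$. Qualitative hardness of approximation comes from interactive proofs with small-space verifiers \citep{Condon89,Fortnow93,GKR15}; see \citet{Kalai16} for linear programs. Our Proposition~\ref{prop:gkr} is the protocol of \citet{GKR15}, built on the sum-check protocol of \citet{LFKN92}, written as an MDP. The protocol is theirs. What we add is its consequence for the horizon, Theorem~\ref{thm:dich}.

Monotone circuits are a standard model of dynamic programming \citep{Jukna20}, and we use the general real-valued version of \citet{Pudlak97}. Our unconditional bound uses the method of \citet{KW90} and the thickness argument of \citet{RM99}, in the form given by \citet{GPW18}. That argument was carried over to real gates by \citet{Bonet00} and \citet{Rezende16}, using a game of \citet{Krajicek98}. We reprove the version we need. The hard functions in those works rely on exact AND gates. The new ingredient here is a problem that stays hard when AND is replaced by an average with a total loss of only $1/10$. Its analysis uses a closure operation on an expander, in the spirit of \citet{AR01}.

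\subsection{Main contributions and outline}
Section~\ref{sec:instance} constructs an MDP of polynomial size on which dynamic programming admits no shortcut. In Section~\ref{sec:mono} we prove that every monotone recursion for it has depth $\Omega(K\log(|\cS||\cA|))$. Value iteration attains this order. Section~\ref{sec:general} drops monotonicity and shows that any polynomial acceleration in $H$ is equivalent to a depth reduction for all Boolean circuits. Section~\ref{sec:applications} applies the results to DynPG, to temporal abstraction and to accelerated PG.

Two limits should be stated at the outset. All bounds concern the number of sequential stages and not the total work. The bound for non-monotone methods is conditional, although Theorem~\ref{thm:dich} shows that its hypothesis is also necessary.

\section{Preliminaries}\label{sec:prelim}
An MDP is a tuple $(\cS,\cA,p,r,\gamma)$ with finite state and action spaces, transition kernel $p$, rewards $r(s,a)\in[-1,1]$ and discount factor $\gamma\in(0,1)$. We write $n=|\cS||\cA|$, $H=(1-\gamma)^{-1}$ and $[m]=\{1,\dots,m\}$. The value of a policy $\pi$ is $V^\pi(s)=\mathbb E[\sum_{t\ge0}\gamma^tr(S_t,A_t)\mid S_0=s]$, the optimal value is $V^\ast$, and $s_0$ is a designated start state. For an accuracy $\epsilon>0$ put
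\[
K=\Big\lfloor\frac{\log(1/(3\epsilon))}{\log(1/\gamma)}\Big\rfloor .
\]
As $\gamma\uparrow1$ this behaves like $H\log(1/(3\epsilon))$. Appendix~\ref{app:notation} collects the notation.

\paragraph{Value Iteration and DynPG.}
Starting from $V_0=0$, value iteration computes
\begin{equation}\label{eq:vi}
V_{h+1}(s)=\max_{a\in\cA}\Big\{r(s,a)+\gamma\sum_{s'}p(s'|s,a)V_h(s')\Big\},
\end{equation}
and $\lVert V_h-V^\ast\rVert_\infty\le\gamma^hH$. If $\epsilon\le\min\{1-\gamma,1/9\}$ and $K\ge2$, then $O(K)$ steps suffice. An epoch of DynPG approximates one step of \eqref{eq:vi}, with gradient ascent in place of the maximum.

\paragraph{Monotone Recursions.}
Fix $(\cS,\cA,p,\gamma)$. A \emph{monotone recursion} is a finite acyclic circuit with one output. Each source carries a constant or an entry $r(s,a)$. Each other node computes $\varphi(g_1,g_2)$ from two earlier nodes, possibly the same one, where $\varphi:\R^2\to\R$ is nondecreasing in both arguments. The \emph{depth} is the length of the longest path from a source to the output. The recursion is \emph{$\epsilon$-accurate} if its output is within $\epsilon$ of $V^\ast(s_0)$ for every $r\in\{-1,0,1\}^{\cS\times\cA}$.

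The circuit may have any size, and its wiring and gates may depend on $p$, $\gamma$ and $\epsilon$ in any way. Its nodes need not be indexed by states. Maxima, minima, sums, nonnegative weights, thresholds, log-sum-exp and products of nonnegative numbers are all allowed.

A \emph{sweep of fan-in $F$} computes, in parallel, any number of new quantities of the form $\varphi_1(g_1)\oplus\dots\oplus\varphi_F(g_F)$. Here the $g_i$ are rewards, constants or results of earlier sweeps, the $\varphi_i$ are nondecreasing, and $\oplus$ is an associative nondecreasing operation. A sweep has depth at most $\lceil\log_2F\rceil+1$. One step of \eqref{eq:vi} is two sweeps and has depth $O(\log n)$.

\paragraph{Parallel Planners.}
General algorithms are modelled by Boolean circuits of fan-in two. The size of a circuit counts its inputs and gates. Call an MDP \emph{binary} if $H\ge2$ is an integer, there are two actions, the rewards lie in $\{0,1\}$, and all transition probabilities lie in $\{0,\frac12,1\}$.

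An exponent $\alpha>0$ is \emph{attainable} if, for all $n$ and $H$, there is a circuit of size $2^{\polylog(nH)}$ and depth $H^\alpha\polylog(nH)$ that maps every binary MDP with these parameters to a stationary policy $\pi$ satisfying
\begin{equation}\label{eq:half}
(1-\gamma)\big(V^\ast(s_0)-V^\pi(s_0)\big)\le\tfrac12 .
\end{equation}
This is a weak requirement, since every policy satisfies it with $1$ in place of $\frac12$.

\section{A Hard MDP for Dynamic Programming}\label{sec:instance}

\subsection{The Labelling MDP}
In the following MDP, chance moves a token down a layered graph and the agent attaches a label to each site that the token visits.

Fix integers $L\ge1$, $D=30L$ and $W\ge4(DL)^4$. For a map $c:[W]\times[D]\to[W]$ and a set $C\subseteq[W]$, let $\partial C$ be the set of all $u$ such that $c(u,j)\in C$ for at least four values of $j$. By Lemma~\ref{lem:graph} we can choose $c$ so that
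\begin{equation}\label{eq:expand}
|\partial C|\le|C|/2\qquad\text{whenever }|C|\le L .
\end{equation}
The \emph{sites} are $\cV=\{0,\dots,L\}\times[W]$, and $(t,u)$ lies in \emph{layer} $t$. The root is $o=(L,1)$. For $t\ge1$, \emph{port} $j\in[D]$ of the site $v=(t,u)$ leads to the child $v_j=(t-1,c(u,j))$. Put $N=|\cV|$ and $M=4N^5$.

The actions are the \emph{labels} $\cA=[M]$. The states are $s_0$, an absorbing state $\dagger$, and all triples $(v,a,j)\in\cV\times[M]\times[D]$. To \emph{enter} the site $v$ with label $b$ means to move to $(v,b,j)$, with $j$ uniform on $[D]$. Action $b$ has the following effect.
\begin{itemize}
\item From $s_0$ it enters $o$ with label $b$.
\item From $(v,a,j)$ with $v$ above layer $0$, it enters $v_j$ with label $b$.
\item From $(v,a,j)$ with $v$ in layer $0$, it leads to $\dagger$.
\end{itemize}
Thus $n=(NDM+2)M\le32DN^{11}\le N^{12}$. For the smallest $W$ this is polynomial in $L$.

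The reward at $\dagger$ is zero. Every other state-action pair is declared \emph{open} or \emph{closed}. A closed pair has reward $-1$. An open pair has reward $+1$ in layer $0$ and reward $0$ elsewhere. We use two families of rewards.

\paragraph{Rewards of high value.}
For $x\in[M]^{\cV}$, the reward $r^+_x$ opens only the pairs that agree with the labelling $x$. These are $(s_0,x_o)$, the pairs $((v,x_v,j),x_{v_j})$ above layer $0$, and all pairs $((v,x_v,j),b)$ in layer $0$.

\paragraph{Rewards of low value.}
Let $\Lambda=\{\top\}\cup\{E\subseteq[D]:|E|\le3\}$. Let $y=(y_v)_{v\in\cV}$ be a family of maps $y_v:[M]\to\Lambda$. We call the label $a$ \emph{good} at $v$ if $y_v(a)=\top$. Otherwise it is \emph{bad}, and $y_v(a)$ is its set of \emph{exceptional ports}. The reward $r^-_y$ closes exactly the following pairs:
\begin{itemize}
\item $(s_0,b)$, if $b$ is good at $o$;
\item $((v,a,j),b)$ above layer $0$, if $a$ is bad at $v$, $j\notin y_v(a)$, and $b$ is good at $v_j$;
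\item $((v,a,j),b)$ in layer $0$, if $a$ is bad at $v$.
\end{itemize}

\begin{lemma}\label{lem:gap}
Under every $r^+_x$ we have $V^\ast(s_0)\ge\gamma^{L+1}$. Under every $r^-_y$ we have $V^\ast(s_0)\le\gamma^{L+1}/10$.
\end{lemma}

\subsection{A Deterministic Example}\label{sec:example}
The random ports are essential. Suppose the transitions are deterministic, and let $U_k(s,s')$ be the largest discounted reward of a path from $s$ to $s'$ with $2^k$ steps. Then
\[
U_{k+1}(s,s'')=\max_{s'}\big\{U_k(s,s')+\gamma^{2^k}U_k(s',s'')\big\},
\]
where pairs that are not joined by such a path are omitted. This recursion is monotone, and $\max_{s'}U_k(s_0,s')=V_{2^k}(s_0)$. So $O(\log(H\log(H/\epsilon)))$ sweeps suffice.

Doubling amounts to a binary search along one path for the place where a bad label turns into a good one. In the labelling MDP this search fails, because the place it finds may be an exceptional port. Three exceptions among $30L$ ports barely affect the value. We will see that they force any search to spend time proportional to the number of layers.

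\section{Complexity Analysis}\label{sec:theory}
Section~\ref{sec:mono} gives the unconditional bound and Section~\ref{sec:general} treats general algorithms. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Lower Bound for Monotone Recursions}\label{sec:mono}
Merely telling the two families of rewards apart requires large depth.

\begin{proposition}\label{prop:sep}
Suppose the output $g$ of a monotone recursion satisfies $g(r^+_x)>g(r^-_y)$ for all $x$ and $y$. Then its depth exceeds $\frac L4\log_2N$.
\end{proposition}

Together with Lemma~\ref{lem:gap} this gives the first main result.

\begin{theorem}\label{thm:mono}
Let $\gamma\in(0,1)$ and $\epsilon>0$ satisfy $K\ge2$. For the labelling MDP with $L=K-1$ and any admissible $W$, every $\epsilon$-accurate monotone recursion has depth at least
\[
\frac{K-1}{48}\,\log_2\big(|\cS||\cA|\big).
\]
For the smallest $W$, the size $|\cS||\cA|$ is polynomial in $K$.
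\end{theorem}

\begin{corollary}\label{cor:sweeps}
On these MDPs, an $\epsilon$-accurate recursion made of sweeps of fan-in at most $(|\cS||\cA|)^a$, where $a\ge1$, needs at least $(K-1)/(96a)$ sweeps.
\end{corollary}

For $\epsilon\le\min\{1-\gamma,1/9\}$, value iteration matches both bounds up to a constant factor, for any fixed $a$. For larger $\epsilon\le1/9$ it matches them up to a factor $O(1+\log H)$.

\begin{remark}[Randomization]
Suppose a random monotone recursion of depth at most $h$ is within $\epsilon$ of $V^\ast(s_0)$ with probability at least $2/3$, for each of the $3^n$ reward vectors. By Hoeffding's inequality, some choice of $O(n)$ copies has a median that is $\epsilon$-accurate. A sorting network \citep{AKS83} computes this median with minima and maxima in depth $O(\log n)$. Hence $h\ge(K/48-O(1))\log_2n$. This covers, for example, synchronous Q-learning with step sizes in $[0,1]$.
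\end{remark}

\begin{remark}[Goal reaching]\label{rem:goal}
Let closed pairs lead to $\dagger$ instead of being penalized, and let open pairs in layer $0$ lead to an absorbing goal. Give reward $1$ at the goal and $0$ elsewhere. The proof of Lemma~\ref{lem:gap} shows that $(1-\gamma)V^\ast(s_0)$ is $\gamma^{L+2}$ in the first family and at most $\gamma^{L+2}/10$ in the second. Proposition~\ref{prop:sep} applies to recursions whose inputs are the indicators of the open pairs. So $\Omega(H)$ sweeps of polynomial fan-in are needed for goal reaching, even at a small constant normalized error.
\end{remark}

\subsection{Lower Bound for General Algorithms}\label{sec:general}
Gradients, momentum and the evaluation of a data-dependent policy are not monotone in the rewards. To cover them we show that an MDP can carry out any computation, with a horizon nearly proportional to its depth.

\begin{proposition}\label{prop:gkr}
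Let $\Gamma$ be a Boolean circuit with one output, size $\sigma\ge2$ and depth $d\ge1$. There is a transition kernel of a binary MDP with
\[
H=O(d\log^2\sigma),\qquad |\cS|\le2^{O(\log^2\sigma)},
\]
and there is a reward $r_w$ for each input $w$ of $\Gamma$, with the following properties.
\begin{enumerate}
\item Every trajectory from $s_0$ is absorbed within $L=H/10$ steps. The only states with reward $1$ are absorbing and cannot be reached before time $L$.
\item If $\Gamma(w)=1$, some policy reaches such a state with probability $1$. If $\Gamma(w)=0$, every policy does so with probability at most $1/10$.
\item The map $w\mapsto r_w$ has a circuit of size $2^{O(\log^2\sigma)}$ and depth $O(\log\sigma)$.
\end{enumerate}
\end{proposition}

A fast planner therefore makes every circuit shallower. The resulting circuit can be fed to the planner again, which gives the second main result.

\begin{theorem}\label{thm:dich}
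The exponent $1$ is attainable. Moreover, the following statements are equivalent.
\begin{enumerate}
\item[(a)] Some exponent $\alpha<1$ is attainable.
\item[(b)] Every exponent $\alpha>0$ is attainable.
\item[(c)] For every $\delta>0$, each Boolean circuit of size $\sigma$ and depth $d$ has an equivalent circuit of size $2^{\polylog\sigma}$ and depth $d^\delta\polylog\sigma$, where the polylogarithms depend only on $\delta$.
\end{enumerate}
If some $\alpha<1$ is attained by circuits of polynomial size, then each circuit of size $\sigma$ has an equivalent circuit of polynomial size and depth $\sigma\,2^{-\Omega(\sqrt{\log\sigma})}$.
\end{theorem}

The infimum of the attainable exponents is thus $0$ or $1$. It cannot be $1/2$, the value that the analogy with convex optimization suggests.

\begin{assumption}\label{ass:seq}
Statement (c) is false.
\end{assumption}

\begin{remark}
Under (c), $T$ iterations of any function with a circuit of size $T^{O(1)}$ could be computed in depth $T^{0.01}$ with quasi-polynomially many gates, for large $T$. This would break time-lock puzzles and verifiable delay functions \citep{RSW96,Boneh18} against adversaries of that size. The last conclusion of the theorem would improve the classical depth bound $O(\sigma/\log\sigma)$ of \citet{PV76} by more than any power of $\log\sigma$.
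\end{remark}

\section{Applications}\label{sec:applications}

\subsection{DynPG and Temporal Abstraction}
For rewards in $[-1,1]$, \citet{Klein24} run DynPG for about $\log(6H^2/\epsilon)/\log(1/\gamma)$ epochs. This is $O(K)$ when $\epsilon\le\min\{1-\gamma,1/9\}$ and $K\ge2$. With exact inner solves, each epoch is two sweeps. Corollary~\ref{cor:sweeps} therefore shows that the number of epochs is optimal, up to a constant, among all schemes whose exactly solved epochs consist of boundedly many sweeps of polynomial fan-in. In particular, no such scheme can double the horizon in each epoch.

The corollary also limits hierarchical planning. Consider an option whose policy and stopping rule were chosen from the kernel alone. Its backup is a linear function of the rewards and the current values, with nonnegative coefficients, so it takes one sweep however long the option runs. Maximizing over polynomially many options takes one more sweep. Hence no polynomial-size library of options reduces the worst-case number of iterations by more than a constant factor. The same holds for soft backups, for $\lambda$-returns of fixed policies, and for anchoring. By Remark~\ref{rem:goal} it also holds for monotone recursions over subgoals in stochastic goal-reaching problems.

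\subsection{Accelerated Policy Gradient}
Call an iterative method \emph{parallel} if its initial iterate and each later iterate are computed from the MDP and the earlier iterates by a circuit of size $2^{\polylog(nH)}$ and depth $\polylog(nH)$. An iterate consists of a policy and arbitrary auxiliary data.

Matrix products, matrix inverses \citep{Csanky76} and elementary functions \citep{Reif86} have such circuits when numbers carry polynomially many bits. One iteration may therefore evaluate polynomially many policies and compute their occupancy measures, gradients, Fisher matrices and Hessians. At this precision the class contains softmax PG, DynPG, NPG, policy iteration and Newton's method. It also contains their variants with momentum, Anderson acceleration, regularization or exploration bonuses.

\begin{corollary}\label{cor:pg}
Under Assumption~\ref{ass:seq}, for every $c>0$, no parallel method achieves \eqref{eq:half} on all binary MDPs within $H^{1-c}\polylog(nH)$ iterations. If the assumption fails, such a method exists for every $c<1$.
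\end{corollary}

NPG achieves \eqref{eq:half} in $4H$ iterations, whatever the size of the MDP \citep[Thm.~5.3]{Agarwal21}. Under the assumption, its horizon exponent is therefore optimal among dimension-free guarantees.

\section{Conclusion and Future Work}
The chain of about $H\log(1/\epsilon)$ stages in DynPG reflects a property of stochastic MDPs. No monotone recursion can shorten it by more than a constant factor. No parallel algorithm can lower the exponent of $H$ in a dimension-free guarantee unless all computation can be parallelized. Several questions remain.
\begin{itemize}
\item The labelling MDP has polynomial size, but the degree is large. What is the smallest MDP on which $\Omega(K)$ sweeps are necessary?
\item Can the number of states in Proposition~\ref{prop:gkr} be made polynomial while the horizon stays nearly linear in the depth?
\item Which assumptions permit acceleration? Limited randomness in the transitions and good coverage of an optimal policy are natural candidates.
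\end{itemize}

\appendix

\section{Notations}\label{app:notation}
\begin{tabular}{l|l}
$n$, $H$ & number of state-action pairs, effective horizon\\
$K$ & largest integer with $\gamma^K\ge3\epsilon$\\
$L$, $W$, $D$ & top layer, sites per layer, ports per site\\
$\cV$, $N$, $o$ & set of sites, its size, the root\\
$v_j$ & child of the site $v$ through port $j$\\
$M$, $\Lambda$ & number of labels, possible statuses of a label\\
$r^+_x$, $r^-_y$ & rewards of high and of low value\\
$\sigma$, $d$ & size and depth of a Boolean circuit
\end{tabular}

\section{Auxiliary Results}\label{app:aux}

\subsection{The Graph}

\begin{lemma}\label{lem:graph}
If $W\ge4(DL)^4$, some map $c:[W]\times[D]\to[W]$ satisfies \eqref{eq:expand}.
\end{lemma}
\begin{proof}
Choose all values of $c$ independently and uniformly. If \eqref{eq:expand} fails, there are a set $C$ of size $i\in[L]$ and a set of $k=\lfloor i/2\rfloor+1$ positions that each have four ports into $C$. Since $i<2k$, the probability of this for a given $i$ is at most
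\[
W^{i}\,W^{k}\big(D^4(i/W)^4\big)^k\le\big((DL)^4/W\big)^k\le4^{-k}.
\]
Each $k\ge1$ arises from at most two values of $i$. The total probability is therefore at most $2/3$.
\end{proof}

For a set of sites $B$, let $B_t\subseteq[W]$ be its part in layer $t$. Define its \emph{closure} layer by layer through
\[
C_{-1}=\emptyset,\qquad C_t=B_t\cup\partial C_{t-1}\quad(0\le t\le L).
\]
The closure grows with $B$. Suppose $|B|\le L$. By induction and \eqref{eq:expand}, we have $|C_t|\le|B_t|+|C_{t-1}|/2$ and $|C_t|\le|B_0|+\dots+|B_t|\le L$. Summing the first inequality gives
\begin{equation}\label{eq:closure}
\sum_{\ell'<t\le\ell}|C_t|\le2\sum_{\ell'<t\le\ell}|B_t|\qquad\text{whenever }C_{\ell'}=\emptyset .
\end{equation}

\subsection{A Query Game}
A player asks for distinct sites, one at a time. An adversary answers each site $v$ with an element $z_v\in\Lambda$. The answers contain a \emph{violation} if one of the following holds among the answered sites:
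\begin{enumerate}
\item[(V1)] $z_o=\top$;
\item[(V2)] $z_v\ne\top$, $j\notin z_v$ and $z_{v_j}=\top$ for some $v$ and $j$;
\item[(V3)] $z_v\ne\top$ for some $v$ in layer $0$.
\end{enumerate}

\begin{lemma}\label{lem:game}
The adversary can answer any $q\le L/2$ adaptive queries without a violation.
\end{lemma}
\begin{proof}
The adversary keeps a set of sites $B$ with closure $(C_t)$, and a boundary layer $\ell$ with $C_\ell=\emptyset$. Initially $B=\emptyset$ and $\ell=L$. A query $v=(t,u)$ is handled by one of three rules.
\begin{enumerate}
\item Suppose $t>\ell$. If $u\in C_t$, answer $\top$. Otherwise answer $\{j:c(u,j)\in C_{t-1}\}$. This set has at most three elements because $u\notin\partial C_{t-1}$.
\item Suppose $t\le\ell$, and the closure $(C'_i)$ of $B\cup\{v\}$ has $C'_\ell=\emptyset$. Add $v$ to $B$ and answer $\top$.
\item Suppose $t\le\ell$ and $C'_\ell\neq\emptyset$. Leave $B$ unchanged. Lower the boundary to the largest $\ell'<t$ with $C_{\ell'}=\emptyset$, and then answer by rule 1.
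\end{enumerate}

\textbf{Claim 1:} The boundary never drops below $0$.

Consider a use of rule 3. We show that $C'_i\ne\emptyset$ for all $\ell'<i\le\ell$. For $\ell'<i<t$ this follows from the choice of $\ell'$ and from $C_i\subseteq C'_i$. For $t\le i\le\ell$, an equality $C'_i=C_i$ would propagate to all higher layers and give $C'_\ell=C_\ell=\emptyset$. So $C'_i$ strictly contains $C_i$ and is nonempty.

Moreover $C'_{\ell'}=C_{\ell'}=\emptyset$, because $\ell'<t$. Applying \eqref{eq:closure} to $B\cup\{v\}$ yields
\[
\ell-\ell'\le2\Big(1+\sum_{\ell'<i\le\ell}|B_i|\Big).
\]
Different uses of rule 3 involve disjoint ranges of layers, and each element of $B$ comes from one use of rule 2. Hence the boundary drops by at most $2q\le L$ in total.

\textbf{Claim 2:} No violation occurs.

Once $i\ge\ell$, the set $C_i$ never changes again. Indeed, rule 2 adds only sites in layers at most $\ell$ and keeps $C_\ell$ empty, and the boundary never rises. Also, every site answered with $\top$ lies in the closure from then on.

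The set $C_L$ is always empty, which excludes (V1). An answer other than $\top$ is given only in a layer $t>\ell\ge0$, which excludes (V3). At the time of such an answer, $C_{t-1}$ is already final. Every child that is ever answered with $\top$ lies in this set, so every port leading to it belongs to the answer. This excludes (V2).
\end{proof}

\section{Proofs of Sections \ref{sec:instance} to \ref{sec:applications}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:gap}}
Layer $0$ is reached at time $L+1$. Under $r^+_x$, the policy that enters each site $v$ with label $x_v$ uses only open pairs and earns $\gamma^{L+1}$.

Now take $r^-_y$ and any policy. A trajectory that uses a closed pair pays at least $\gamma^{L+1}$ and gains at most $\gamma^{L+1}$, so its return is at most $0$. A trajectory that uses only open pairs has return $\gamma^{L+1}$. It starts with a bad label at the root and ends with a good label in layer $0$. In one of the layers $L,\dots,1$ it therefore passes from a bad label to a good one through an open pair, and this requires an exceptional port. In each layer the port is drawn uniformly after the site and its label are determined. The probability of such a trajectory is thus at most $3L/D=1/10$. \qed

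\subsection{Proof of Proposition~\ref{prop:sep}}
Suppose the depth is $h\le\frac L4\log_2N$. We walk from the output to a source while playing against the adversary of Lemma~\ref{lem:game}, and we force a violation with at most $L/2$ queries.

Put $\theta=N^3$, so that $M=4N^2\theta$. Note that $N\ge10^6$ and $|\Lambda|\le D^3\le N$.

Let $J\subseteq\cV$ and $X\subseteq[M]^J$. For $v\in J$, let $X_{-v}$ be the projection of $X$ that forgets coordinate $v$. A \emph{$v$-fibre} of $X$ is the set of its elements lying over one point of $X_{-v}$. Call $X$ \emph{thick} if it is nonempty and, for every $v\in J$, all its $v$-fibres have at least $\theta$ elements. The \emph{density} of a set is its fraction of the ambient product space.

We maintain a node $g$, the set $J$ of sites not yet queried, and nonempty sets $X\subseteq[M]^J$ and $Y\subseteq(\Lambda^{[M]})^J$. Each $x\in X$ has a chosen extension $\bar x$ to all sites, and each $y\in Y$ has a chosen extension $\bar y$. The invariants are:
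\begin{enumerate}
\item[(I1)] $X$ is thick;
\item[(I2)] $g(r^+_{\bar x})>g(r^-_{\bar y})$ for all $x\in X$ and $y\in Y$;
\item[(I3)] $\bar y_v(\bar x_v)=z_v$ for all $x\in X$, $y\in Y$ and $v\notin J$;
\item[(I4)] after $k$ gate steps and $q$ query steps, $X$ has density at least $4^{-k}N^q$ and $Y$ has density at least $2^{-k-q}$.
\end{enumerate}
At the start, $g$ is the output, $J=\cV$, and $X$ and $Y$ are the full spaces. While $g$ is not a source we take one of two steps.

\medskip\noindent
\textbf{Query step.} This step is taken if $|X_{-v}|>|X|/(4N\theta)$ for some $v\in J$.

The density of $X_{-v}$ is then more than $N$ times that of $X$. A density is at most $1$, so $N^{q+1}\le4^h$ and hence $q+1\le L/2$. We query $v$ and receive $z_v$ from the adversary.

Call a map $\eta:[M]\to\Lambda$ \emph{suitable} if every $v$-fibre of $X$ contains an $x$ with $\eta(x_v)=z_v$. There are at most $M^N$ fibres, and each contains at least $\theta$ different values of $x_v$. So a uniformly random $\eta$ is unsuitable with probability at most
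\[
M^Ne^{-\theta/|\Lambda|}\le\exp\big(N\ln(4N^5)-N^2\big)\le2^{-N-1}.
\]
Since $k+q\le h+L/2\le N$, the density of $Y$ is at least $2^{-N}$. Thus $y_v$ is suitable for at least half of all $y\in Y$. By averaging, there is a suitable $\eta$ for which
\[
Y'=\{y_{-v}:y\in Y,\ y_v=\eta\}
\]
has at least half the density of $Y$.

Replace $J$, $X$ and $Y$ by $J\setminus\{v\}$, $X_{-v}$ and $Y'$. Each element of $Y'$ inherits its extension. Each point of $X_{-v}$ inherits the extension of an element $x$ of its fibre with $\eta(x_v)=z_v$. This preserves (I2), (I3) and (I4). It also preserves (I1), because the projection is injective on every $v'$-fibre with $v'\neq v$.

\medskip\noindent
\textbf{Gate step.} This step is taken if $|X_{-v}|\le|X|/(4N\theta)$ for all $v\in J$.

Write $g=\varphi(g_1,g_2)$. Let $\mu^+$ be a median of $g_1(r^+_{\bar x})$ over $X$, and let $\mu^-$ be a median of $g_1(r^-_{\bar y})$ over $Y$.
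\begin{itemize}
\item If $\mu^+>\mu^-$, keep the $x$ with $g_1\ge\mu^+$ and the $y$ with $g_1\le\mu^-$. Then (I2) holds for $g_1$, and we move to $g_1$.
\item If $\mu^+\le\mu^-$, keep the $x$ with $g_1\le\mu^+$ and the $y$ with $g_1\ge\mu^-$. For every remaining pair, $g_1(r^+_{\bar x})\le g_1(r^-_{\bar y})$. Since $\varphi$ is nondecreasing, (I2) for $g$ forces (I2) for $g_2$, and we move to $g_2$.
\end{itemize}
In both cases at least half of $X$ and at least half of $Y$ remain. To restore thickness, repeatedly delete any fibre of the remaining part of $X$ that has fewer than $\theta$ elements. Each point of each $X_{-v}$ causes at most one deletion. So at most $\theta\sum_{v\in J}|X_{-v}|\le|X|/4$ elements are removed, and a thick set of size at least $|X|/4$ is left. All invariants are preserved.

\medskip\noindent
\textbf{Conclusion.} After at most $h$ gate steps and $L/2$ query steps, $g$ is a source. By (I2) it is neither a constant nor a reward at $\dagger$. It is therefore the reward of a pair that is open under every $r^+_{\bar x}$ and closed under every $r^-_{\bar y}$. By (I1), no coordinate $v\in J$ is constant on $X$. There are three cases.
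\begin{itemize}
\item The pair is $(s_0,b)$. Then $\bar x_o=b$ for all $x$, so $o\notin J$. The pair is closed, so (I3) gives (V1).
\item The pair is $((v,a,j),b)$ above layer $0$. Then $\bar x_v=a$ and $\bar x_{v_j}=b$ for all $x$, so $v,v_j\notin J$. The pair is closed, so (I3) gives (V2).
\item The pair is $((v,a,j),b)$ in layer $0$. Then $\bar x_v=a$ for all $x$, so $v\notin J$. The pair is closed, so (I3) gives (V3).
\end{itemize}
Each case contradicts Lemma~\ref{lem:game}. \qed

\subsection{Proofs of Theorem~\ref{thm:mono} and Corollary~\ref{cor:sweeps}}
With $L=K-1$ we have $\gamma^{L+1}\ge3\epsilon$. By Lemma~\ref{lem:gap}, the optimal values in the two families differ by at least $0.9\gamma^{L+1}>2\epsilon$. An $\epsilon$-accurate recursion therefore satisfies the hypothesis of Proposition~\ref{prop:sep}. Since $n\le N^{12}$, its depth exceeds $\frac L4\log_2N\ge\frac L{48}\log_2n$.

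For the corollary, each sweep has depth at most $\lceil a\log_2n\rceil+1\le2a\log_2n$. \qed

\subsection{Proof of Proposition~\ref{prop:gkr}}
\textbf{Arithmetization.} Let $m=\lceil\log_2(\sigma+1)\rceil$. Let $\F$ be the field with $2^e$ elements, where $e$ is the least integer with $2^e\ge50md$. Both $m$ and $e$ are $O(\log\sigma)$.

Index the inputs of $\Gamma$, its gates and one constant wire by distinct points of $\{0,1\}^m$. Let $f_0:\{0,1\}^m\to\{0,1\}$ hold $w$ on the inputs, $1$ on the constant wire and $0$ elsewhere. Obtain $f_t$ from $f_{t-1}$ by updating all gates simultaneously and copying all other entries. Then $f_d(u_0)=\Gamma(w)$, where $u_0$ is the index of the output.

Every Boolean function of two bits is a polynomial of degree at most two over $\F_2$. Using the constant wire, we can write
\[
f_t(u)=\sum_{i,j\in\{0,1\}^m}A(u,i,j)f_{t-1}(i)f_{t-1}(j),
\]
where $A$ depends only on $\Gamma$. Extend $A$ and each $f_t$ to multilinear polynomials over $\F$. Both sides are multilinear in $u$ and agree on $\{0,1\}^m$, so the identity holds for all $u\in\F^m$. The summand
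\[
P_{t,u}(i,j)=A(u,i,j)f_{t-1}(i)f_{t-1}(j)
\]
has degree at most two in each of its $2m$ variables.

\medskip\noindent
\textbf{Questions.} A \emph{question} is a triple $\kappa=(t,u,\rho)$ with $0\le t\le d$, $u\in\F^m$ and $\rho\in\F^k$, where $0\le k\le2m$. For $t=0$ we require $\rho$ to be empty and put $\ans(\kappa)=f_0(u)$. For $t\ge1$ put
\[
\ans(\kappa)=\sum_{b\in\{0,1\}^{2m-k}}P_{t,u}(\rho,b).
\]
Thus $\ans(t,u,\emptyset)=f_t(u)$ for all $t$. For $t\ge1$, $\xi\in\F$ and a univariate polynomial $G$, define
\[
\begin{array}{llll}
\text{if }k<2m:&\nxt(\kappa,\xi)=(t,u,(\rho,\xi)),&\Delta_\kappa=2,&\Phi_\kappa(G)=G(0)+G(1);\\[2pt]
\text{if }\rho=(i,j):&\nxt(\kappa,\xi)=(t-1,(1-\xi)i+\xi j,\emptyset),&\Delta_\kappa=m,&\Phi_\kappa(G)=A(u,i,j)G(0)G(1).
\end{array}
\]
In both cases $G_\kappa(\xi)=\ans(\nxt(\kappa,\xi))$ is a polynomial of degree at most $\Delta_\kappa$, and
\begin{equation}\label{eq:check}
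\ans(\kappa)=\Phi_\kappa(G_\kappa).
\end{equation}
The maps $\nxt$ and $\Phi_\kappa$ do not depend on $w$.

\medskip\noindent
\textbf{The MDP.} A \emph{claim} is a pair $(\kappa,a)$ with $a\in\F$. It is true if $a=\ans(\kappa)$. The start state is the claim $((d,u_0,\emptyset),1)$.

From a claim with $t\ge1$, the agent uses $(\Delta_\kappa+1)e$ binary actions to write the coefficients of a polynomial $G$ of degree at most $\Delta_\kappa$. If $\Phi_\kappa(G)\ne a$, the last of these actions leads to an absorbing state with reward $0$. Otherwise, $e$ fair coin flips draw $\xi\in\F$, and the last flip leads to the claim $(\nxt(\kappa,\xi),G(\xi))$. Claims with $t=0$ are absorbing, and have reward $1$ if they are true. All other rewards are $0$.

A state records the current claim and the bits written or drawn since that claim was reached. This takes $O(me)$ bits, so $|\cS|\le2^{O(\log^2\sigma)}$. Lowering $t$ by one takes $2m\cdot4e+(m+2)e$ steps. So a claim with $t=0$, if reached at all, is reached at time $L=d(9m+2)e$. We put $H=10L$, which gives property 1.

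If the first claim is true, the agent always writes $G_\kappa$. By \eqref{eq:check} every check passes, and every later claim is true. If a claim is false and the check passes, then $G\ne G_\kappa$ by \eqref{eq:check}. The next claim is then true with probability at most $\Delta_\kappa/2^e$. From a false start, a true claim is thus reached with probability at most $d(4m+m)/2^e\le1/10$. This is property 2.

Finally, each bit of $f_0(u)$ is a fixed affine function of $w$ over $\F_2$. So each reward has a circuit of size $O(e\sigma)$ and depth $O(\log\sigma)$, which is property 3. \qed

\subsection{Proofs of Theorem~\ref{thm:dich} and Corollary~\ref{cor:pg}}
\textbf{The exponent $1$.} Run \eqref{eq:vi} for $\lceil H\ln(8H)\rceil$ steps, rounding each step to within $1/(8H)$. The result $V$ satisfies $\lVert V-V^\ast\rVert_\infty\le1/4$. A policy that is greedy for $V$ loses at most $2H\lVert V-V^\ast\rVert_\infty\le H/2$, so it satisfies \eqref{eq:half}. All numbers have $O(\log H)$ bits. This gives a circuit of size polynomial in $nH$ and depth $H\polylog(nH)$.

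\medskip\noindent
\textbf{(c) implies (b), and (b) implies (a).} Apply (c) with $\delta=\alpha$ to each output bit of this circuit. The second implication is trivial.

\medskip\noindent
\textbf{(a) implies (c).} Let $\alpha<1$ be attainable, and let $\Gamma$ have size $\sigma$ and depth $d\le\sigma$. We may treat each output separately. Given $w$, compute the rewards $r_w$ of Proposition~\ref{prop:gkr} and run the planner to obtain a policy $\pi$. Let $\beta$ be the probability that $\pi$ reaches a state with reward $1$. By property 1,
\[
(1-\gamma)V^\pi(s_0)=\gamma^L\beta,\qquad\gamma^L\ge1-L/H=0.9 .
\]
If $\Gamma(w)=1$, then $(1-\gamma)V^\ast(s_0)=\gamma^L$, and \eqref{eq:half} gives $\beta\ge4/9$. If $\Gamma(w)=0$, then $\beta\le1/10$.

To compute $\beta$ to within $1/100$, square the transition matrix of $\pi$ a total of $\lceil\log_2L\rceil$ times. Round all entries down to $b$ bits at the start and after each squaring. The matrices stay substochastic. In the maximum row-sum norm, each squaring at most doubles the error and each rounding adds at most $n2^{-b}$. So $b=O(\log(nL))$ suffices, and this stage has size polynomial in $nH$ and depth $\polylog(nH)$. Comparing the result with $1/4$ gives $\Gamma(w)$.

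Since $\log(nH)=O(\log^2\sigma)$, we have built a circuit equivalent to $\Gamma$ with
\begin{equation}\label{eq:once}
\text{size }2^{\polylog\sigma}\qquad\text{and depth }d^\alpha\polylog\sigma .
\end{equation}
A polylogarithm of the new size is again a polylogarithm of $\sigma$. Repeating the construction a constant number $k$ of times therefore gives size $2^{\polylog\sigma}$ and depth $d^{\alpha^k}\polylog\sigma$. Choosing $k$ with $\alpha^k\le\delta$ proves (c).

\medskip\noindent
\textbf{Planners of polynomial size.} In this case the size in \eqref{eq:once} is $2^{O(\log^2\sigma)}$. Order the gates of a circuit of size $\sigma$ topologically, and cut the list into blocks of at most $\tau=\lfloor2^{\sqrt{\log_2\sigma}}\rfloor$ gates. Each block is a circuit with at most $2\tau$ inputs and depth at most $\tau$. By \eqref{eq:once}, all its gates can be computed from its inputs with size $2^{O(\log^2\tau)}=\sigma^{O(1)}$ and depth $\tau^\alpha\polylog\tau$. Chaining the blocks gives polynomial size and depth
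\[
\lceil\sigma/\tau\rceil\,\tau^\alpha\polylog\tau=\sigma\,2^{-\Omega(\sqrt{\log\sigma})}.
\]
This completes the proof of Theorem~\ref{thm:dich}.

\medskip\noindent
\textbf{Corollary~\ref{cor:pg}.} We may assume $c<1$. Composing $H^{1-c}\polylog(nH)$ iterations of a parallel method gives a circuit that attains the exponent $1-c$. Theorem~\ref{thm:dich} then yields (c), which contradicts Assumption~\ref{ass:seq}. Conversely, if (c) holds, then $1-c$ is attainable. The method that evaluates one layer of the corresponding circuit in each iteration is parallel and has the stated number of iterations. \qed

\end{document}
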